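# The Selection Capacity of a Continuous-Time Regression Depends on the Direction of Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many candidate factors can be searched with $n$ high-frequency returns when a fixed number $q$ of them are relevant. The spot covariance has eigenvalues bounded away from zero and infinity, the relevant betas do not vanish at the end of the sample, and correlations among redundant factors may react to past returns. The capacity is the supremum of the rates $R$ that permit consistent selection among $e^{Rn}$ candidates. We bound it from below in the presence of jumps and leverage, and from above when the response and the relevant factors are conditionally Gaussian. The bounds coincide when $q\le2$ or the relevant factors are orthogonal, and they always agree within a factor $q$. Moving one episode of correlation from the start of the sample to its end can divide the capacity by a number arbitrarily close to $q$. No time reversal of a Gaussian model changes it by more. In a constant-coefficient example, the spline estimator with a truncated $\ell_1$-penalty loses its oracle property at an arbitrarily small fraction of capacity.

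**JEL Classifications:** C14, C52, C58

**Keywords:** high-frequency regressions, model selection, minimax lower bounds, stochastic correlation, causal adversaries

## 1 Introduction

Intraday returns are now available for large collections of candidate factors. Kolokolov and Yu (2026) select among them with a single penalized spline regression over the whole sample. With $n$ returns and $p$ candidates, the conditions of their oracle theorem force $\log p=o(n)$, and they leave faster growth of the model open. This paper studies how large $p$ can be for any method.

The limit is exponential in $n$, so the question concerns the exponent. At this scale, some redundant factors imitate the relevant ones by chance over part of the sample. A semimartingale model lets covariances depend on past returns, so those particular factors can then *become* correlated with one another, exactly as the relevant factors are. From that moment, the correlation among the relevant factors no longer distinguishes them from their imitators. Early evidence can therefore be worth more than late evidence.

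We work with a fixed number $q$ of relevant factors, a uniformly well-conditioned spot covariance, and betas that are nonzero at the end of the sample. Theorem 1 gives a selector that is consistent below an explicit exponent, allowing jumps and leverage. Theorem 2 shows that no selector is consistent above a second exponent, provided that the response and the relevant factors are conditionally Gaussian. For two relevant factors the exponents agree (Theorem 3). If their coefficients are deterministic, the capacity is

$$
\max_{0\le t\le1}\ \min\Big\{\min_{j=1,2}I_{0,t}(X_j;Y,X_{3-j}),\ \ \max_{j=1,2}I_{0,t}(X_j;Y)+I_{t,1}(X_1,X_2;Y)\Big\},
$$

where $I_{s,t}$ is Gaussian mutual information, computed from the spot covariance and integrated over $[s,t]$. For every $q\ge2$, Theorem 4 shows that the largest effect of time reversal on the capacity of a Gaussian model is a factor $q$. Theorem 5 shows that the penalized spline estimator can fall arbitrarily far short of capacity.

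The results touch three lines of work. The first is high-frequency regression with moving betas (Aït-Sahalia, Kalnina and Xiu, 2020; Kolokolov and Yu, 2026). The closest lower bound there is that of Zhu (2026). It gives the order of the signal needed to screen the support at one time point, and his screening guarantees also require $\log p=o(n)$.

The second is the information theory of support recovery (Wainwright, 2009; Scarlett and Cevher, 2017). Jin, Kim and Rao (2011) find the exact exponent for fixed sparsity, constant coefficients and a support drawn independently of the design. Our formula for orthogonal factors reduces to theirs when the coefficients are constant. Aksoylar and Saligrama (2014) and Gao and Aragam (2025) treat correlated designs with independent, identically distributed rows, for which the order of the observations cannot matter. We know of no earlier exact threshold for a design whose correlations react to the past.

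The third is coding against causal adversaries. Our impossibility proof adapts the "babble-and-push" idea of Dey, Jaggi, Langberg and Sarwate (2013): wait, sample plausible alternatives, and then make them hard to reject. Here the response and the relevant factors are never altered, and only correlations among redundant factors change. Our selector forms a list on an initial segment and resolves it on the remainder, as in Chen, Jaggi and Langberg (2015) and in the screen-and-clean method of Wasserman and Roeder (2009). Its analysis counts connected sets in a sparse correlation graph, a device used by Jin, Zhang and Zhang (2014). Our graph is unobserved and grows with the data.

Section 2 sets out the model, Section 3 presents the method and the results, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2 Continuous-Time Regression Model

We observe the increments of a response $X_0=Y$ and covariates $X_1,\dots,X_p$ on the grid $i/n$, $0\le i\le n$. For $0\le j,l\le p$, write

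$$
X_{j,t}=X_{j,0}+M_{j,t}+D_{j,t},\qquad \langle M_j,M_l\rangle_t=\int_0^t\Sigma_{jl,s}\,ds .
$$

Here $M_j$ is a continuous martingale, the adapted process $D_j$ collects drift and jumps, and $\Sigma$ is adapted and càdlàg. We denote by $\Sigma_B$ the principal submatrix indexed by $B$, and put $c=\Sigma_{\{1,\dots,p\}}$.

**Assumption 1.** There is a constant $\Gamma$, independent of $n$ and $p$, such that for all $j,l$ and $0\le s\le t\le1$:

(i) the eigenvalues of $\Sigma_t$ lie in $[1/\Gamma,\Gamma]$;

(ii) $\mathbb E[(\Sigma_{jl,t}-\Sigma_{jl,s})^2\mid\mathcal F_s]\le\Gamma(t-s)$;

(iii) $\mathbb E[\,|D_{j,t}-D_{j,s}|\wedge1\mid\mathcal F_s]\le\Gamma(t-s)$.

**Assumption 2.** There are a nonrandom set $S\subseteq\{1,\dots,p\}$ of size $q\ge1$ and adapted càdlàg processes $\beta_j$ such that

$$
M_{0,t}=\sum_{j\in S}\int_0^t\beta_{j,s-}\,dM_{j,s}+Z_t,\qquad \langle Z\rangle_t=\int_0^t\widetilde\sigma_s^2\,ds,\qquad \langle Z,M_j\rangle=0\quad(1\le j\le p).
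$$

Moreover, $\beta_{j,1-}\ne0$ almost surely for each $j\in S$.

This is the model of Kolokolov and Yu (2026), with their localized bounds imposed uniformly in $p$. We add that $\widetilde\sigma^2$ is bounded away from zero and has the regularity in (ii), and that the betas are nonzero at the end of the sample. Conditions (ii) and (iii) cover Itô semimartingales with bounded characteristics and finite-variation jumps. Condition (i) excludes a pervasive component shared by all candidates.

The *core* is the joint law of $(Y,X_S)$ and $\Sigma_{\{0\}\cup S}$. It does not depend on $n$. The core is *conditionally Gaussian* if $(Y,X_S)=\int\Sigma_{\{0\}\cup S}^{1/2}\,d\mathsf W$ for a Brownian motion $\mathsf W$ independent of $\Sigma_{\{0\}\cup S}$. It is *Gaussian* if this covariance is also deterministic.

A *zoo* is a sequence of models with a common core, $p_n$ covariates and unknown labels $S=S_n$, satisfying both assumptions with one constant $\Gamma$. A *selector* is an estimator of $S$ based on the observed increments.

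**Definition 1.** The *capacity* $\mathcal C$ of a core is the supremum of all $R\ge0$ for which some sequence of selectors has $\mathbb P(\widehat S=S)\to1$ in every zoo with that core and $\limsup_n n^{-1}\log p_n\le R$.

The definition allows the selector to depend on the core. Ours needs only a fixed bound $\bar q\ge q$.

## 3 Selection Method and Theoretical Results

### 3.1 Information Bounds

For a positive definite matrix $\Sigma$ and disjoint index sets $B_0,\dots,B_r$, define

$$
\iota(\Sigma;B_0;\dots;B_r)=\frac12\log\frac{\prod_i\det\Sigma_{B_i}}{\det\Sigma_{B_0\cup\dots\cup B_r}},\qquad
I_{s,t}(B_0;\dots;B_r)=\int_s^t\iota(\Sigma_u;B_0;\dots;B_r)\,du .
$$

Empty sets are ignored, and we omit the braces around singletons. The quantity $\iota$ is the total correlation of Watanabe (1960) for a Gaussian vector. It is nonnegative and does not decrease when a set is enlarged or split. It also satisfies

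$$
I_{s,t}(B_0;B_1;B_2)=I_{s,t}(B_0;B_1\cup B_2)+I_{s,t}(B_1;B_2). \tag{1}
$$

If $v_t(A)$ is the spot residual variance of $Y$ given $X_A$, then $\iota(\Sigma_t;0;A)=\frac12\log(\Sigma_{00,t}/v_t(A))$.

For nonempty $T\subseteq S$, let $O_T=\{0\}\cup(S\setminus T)$. For a partition $\mathcal P=\{T_1,\dots,T_r\}$ of $T$ and $t\in[0,1]$, set

$$
V(T,\mathcal P,t)=\max_{\emptyset\ne W\subseteq T}\frac{I_{0,t}(O_T;W\cap T_1;\dots;W\cap T_r)+I_{t,1}(O_T;T)}{|W|}. \tag{2}
$$

One can think of $T$ as the factors still to be found, and of $t$ as the time at which their imitators become correlated. We use two minima of (2) over $T$, $\mathcal P$ and $t$:

- $\underline V$ is the minimum over partitions into exactly $\min(2,|T|)$ nonempty parts.
- $\overline V$ is the minimum over partitions into singletons.

### 3.2 Selection Method

Divide the sample into $\nu=\lfloor n/k\rfloor$ windows of $k=\lfloor\sqrt{\log n}\rfloor$ increments, ending at the times $s_b=bk/n$. Let $\widehat\Sigma_b$ be the realized covariance in window $b$, and put

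$$
\widehat\iota_b(B_0;\dots;B_r)=\min\{\iota(\widehat\Sigma_b;B_0;\dots;B_r),\ \log k\}.
$$

We use the value $\log k$ if the submatrix involved is singular. This is a capped form of Wilks's independence statistic, and the cap takes the place of jump truncation.

Let $\nu'=\nu-\lfloor\nu/k\rfloor$, and define $\widehat I_{s,t}=(k/n)\sum\widehat\iota_b$, summing over $b\le\nu'$ with $s<s_b\le t$. For a candidate set $A$, let $\widehat V(A)$ be the expression $\underline V$ with $(A,\widehat I)$ in place of $(S,I)$. The first two steps below are run for each size $m=1,\dots,\bar q$.

1. **Screening.** Let $\mathcal A_m$ be the family of $m$-sets $A$ with $\widehat V(A)\ge n^{-1}\log p+k^{-1/2}$.

2. **Pruning.** Start with the list $\{\emptyset\}$ and repeat the following $m$ times. For each listed set $U$, look for a set $H\subseteq\{1,\dots,p\}\setminus U$ of at most $mn^3$ labels that meets every $A\in\mathcal A_m$ containing $U$. If there is none, delete $U$. Otherwise take the first such $H$ in a fixed order, and replace $U$ by the sets $U\cup\{j\}$, $j\in H$.

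3. **Cleaning.** Let $\mathcal L$ be the union of the final lists. Choose $\widehat S\in\mathcal L$ to maximize
$$
\frac1{\nu-\nu'}\sum_{b>\nu'}\widehat\iota_b(0;A)-k^{-1/4}|A| .
$$
If $\mathcal L$ is empty, put $\widehat S=\emptyset$.

### 3.3 Consistency and Impossibility

**Theorem 1.** Suppose Assumptions 1 and 2 hold, the core is fixed, $q\le\bar q$, and $\limsup_n n^{-1}\log p_n\le R$. Then

$$
\mathbb P(\widehat S\ne S,\ \underline V>R)\to0 .
$$

Theorem 1 allows jumps, leverage and any feedback from past returns to covariances that respects Assumption 1. The variable $\underline V$ is positive almost surely, by (3) below. Selection is therefore always consistent when $\log p_n=o(n)$.

**Theorem 2.** Suppose the core is conditionally Gaussian, satisfies Assumptions 1 and 2, and has $\mathbb P(\overline V<R)>0$. For every sequence of selectors there is a zoo with $p_n=\lfloor e^{Rn}\rfloor$ in which

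$$
\limsup_n\mathbb P(\widehat S=S)<1 .
$$

If the core is Gaussian, the zoo can be chosen so that $\mathbb P(\widehat S=S)\to0$.

The zoo in Theorem 2 has neither drift nor price jumps. Its matrix $c$ is block diagonal, up to relabeling, with blocks of size at most $q$, and every redundant factor is orthogonal to the core. If the covariance of the core is an Itô semimartingale with bounded characteristics, then so is each entry of $c$, uniformly in $n$.

### 3.4 Exact Capacity and the Direction of Time

**Theorem 3.** Under Assumptions 1 and 2, the following holds pathwise:

$$
\min_{\emptyset\ne T\subseteq S}\frac{I_{0,1}(O_T;T)}{|T|}\ \le\ \underline V\ \le\ \overline V\ \le\ \min_{\emptyset\ne T\subseteq S}I_{0,1}(O_T;T). \tag{3}
$$

For a conditionally Gaussian core, $\operatorname{ess\,inf}\underline V\le\mathcal C\le\operatorname{ess\,inf}\overline V$. The bounds coincide in the following cases.

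(i) If $c_S$ is diagonal at all times, and in particular if $q=1$, then

$$
\underline V=\overline V=\min_{\emptyset\ne T\subseteq S}\frac1{2|T|}\int_0^1\log\Big(1+\widetilde\sigma_t^{-2}\sum_{j\in T}\beta_{j,t}^2c_{jj,t}\Big)dt .
$$

(ii) If $q=2$, say $S=\{1,2\}$, then

$$
\underline V=\overline V=\max_{0\le t\le1}\min\{\psi(t),\varphi(t)\},
$$

where

$$
\psi(t)=\min_{j=1,2}I_{0,t}(\{0,j\};3-j),\qquad \varphi(t)=\max_{j=1,2}I_{0,t}(0;j)+I_{t,1}(0;S).
$$

Part (ii) describes two tasks that must be completed in order. The inequality $R<\psi(t)$ says that by time $t$ each relevant factor identifies its partner, up to a short list. The inequality $R<\varphi(t)$ says that enough information remains to locate the pair. Before time $t$, only the information carried by one factor counts toward this second task.

For a Gaussian core with constant coefficients, $\psi$ and $\varphi$ are affine, and part (ii) gives

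$$
\mathcal C=\frac{\varphi(0)\,\psi(1)}{\varphi(0)+(\psi(1)-\varphi(1))_+}. \tag{4}
$$

The *reversal* of a Gaussian core is the Gaussian core with covariance $\Sigma_{\{0\}\cup S,1-t}$. Its increments have the law of the original increments read backwards.

**Theorem 4.** Let $q\ge2$ and $g=\frac12\log(1+q)$.

(i) If a Gaussian core and its reversal both satisfy Assumptions 1 and 2, their capacities differ by a factor of at most $q$.

(ii) For every $\delta\in(0,1)$ there is such a core, with $\beta_j\equiv c_{jj}\equiv\widetilde\sigma\equiv1$ for $j\in S$, whose capacity is at least $(1-\delta)g$, while its reversal has capacity at most $(1/q+2\delta)g$.

In part (ii), the relevant factors are orthogonal except during one episode, which lies in $[0,\delta]$ for the core and in $[1-\delta,1]$ for its reversal.

The loss is caused by feedback. In any zoo with deterministic covariance and no drift or jumps, we can apply Theorem 1 to the increments read backwards. In such zoos, the reversed core can still be selected at every rate below $(1-\delta)g$.

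### 3.5 Penalized Regressions

In matrix form, the estimator of Kolokolov and Yu (2026) minimizes

$$
\frac12\Big\|\mathbf Y-\sum_{j=1}^p\mathbf R_j\gamma_j\Big\|^2+\lambda_n\sum_{j=1}^p\min\{\|\mathbf R_j\gamma_j\|/\tau_n,\ 1\}, \tag{5}
$$

which uses the penalty of Shen, Pan and Zhu (2012). The vector $\mathbf Y$ holds the increments of $Y$. The columns of $\mathbf R_j$ hold those of $X_j$, multiplied by each of $K_n$ B-splines. Increments larger in absolute value than $u_n\asymp n^{-\varpi}$, with $0<\varpi<1/2$, are set to zero componentwise. The oracle estimator is the least squares fit with $\gamma_j=0$ for $j\notin S$.

**Theorem 5.** Suppose the core is Gaussian with constant coefficients and satisfies Assumptions 1 and 2. Let the redundant factors be standard Brownian motions, independent of each other and of the core, and let $p_n=\lfloor e^{Rn}\rfloor$ with

$$
R>\min_{j\in S}\frac12\log\frac{v(S\setminus\{j\})}{\widetilde\sigma^2}. \tag{6}
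$$

For any nonrandom $K_n=o(n)$ and any $\lambda_n,\tau_n>0$, the probability that the oracle estimator minimizes (5) tends to zero.

For example, take $q=2$, unit factor variances, correlation $2^{-1/2}$, $\widetilde\sigma=1$ and $\beta=(1,\epsilon)$. The right side of (6) is at most $\epsilon^2/4$. On the other hand, $\psi(1)\ge I_{0,1}(1;2)=\frac12\log2$, and both $\varphi(0)$ and $\varphi(1)$ tend to $\frac12\log2$ as $\epsilon\to0$. By (4), $\mathcal C\to\frac12\log2$.

The weak factor can thus be located through its correlation with the strong one, a clue that least squares ignores. This does not conflict with the converse of Jin, Kim and Rao (2011), where the design carries no information about the support.

## 4 Conclusions

With a fixed number of relevant factors and a well-conditioned covariance, consistent selection extends to exponentially many candidates. For conditionally Gaussian cores the exponent is finite, and we have determined it when $q\le2$ or the relevant factors are orthogonal. For every $q\ge2$ it depends on when the relevant factors are correlated.

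Three questions remain open. For $q\ge3$ correlated factors, our bounds in general determine the capacity only within a factor $q$. Theorem 2 does not cover cores with price jumps or leverage. Finally, our selector uses exhaustive search and very slowly growing windows, so it shows what is attainable without being a practical procedure.

## Appendix A: Proofs

**Notation.** The constant $\kappa$ depends only on $\Gamma$ and $\bar q$, and its value may vary between occurrences. We take $n$ large enough in terms of these two numbers. "With high probability" means with probability tending to one. For a matrix, $\|\cdot\|$ is the operator norm.

### A.1 Estimates for One Window

**Lemma A.1.** Let $B_0,\dots,B_r$ be disjoint nonrandom sets whose union $B$ has $m\le\bar q+1$ elements. Write $s=s_{b-1}$ and suppress the sets from the notation.

(i) $\mathbb E[\,|\widehat\iota_b-\iota(\Sigma_s)|\mid\mathcal F_s]\le\kappa k^{-1/2}$.

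(ii) $\mathbb E[\exp(k\widehat\iota_b)\mid\mathcal F_s]\le k^\kappa$ on the event that $|\Sigma_{jl,s}|\le1/n$ for all $j,l$ in different sets $B_i$.

*Proof.* All probabilities are conditional on $\mathcal F_s$. Let $\bar\Sigma$ be $\Sigma_{B,s}$ in case (i), and its block-diagonal part in case (ii). In both cases, its eigenvalues lie in $[1/\Gamma,\Gamma]$ and $\|\bar\Sigma-\Sigma_{B,s}\|\le m/n$.

By Lévy's characterization, $\mathsf W=\int\Sigma_B^{-1/2}dM_B$ is a Brownian motion. Let $\xi$ and $\zeta$ be the $k\times m$ matrices whose rows are $\sqrt n$ times the increments in window $b$ of $X_B$ and $\bar\Sigma^{1/2}\mathsf W$, respectively. The rows of $\zeta$ are independent $N(0,\bar\Sigma)$ vectors.

The matrix square root is Lipschitz on matrices with eigenvalues in $[1/\Gamma,\Gamma]$. By the Itô isometry and Assumption 1(ii), the martingale part of each entry of $\xi-\zeta$ has second moment at most $\kappa k/n$. By Assumption 1(iii), the remaining part exceeds $n^{-1/4}$ in absolute value with probability at most $\Gamma n^{-1/4}$. Hence

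$$
\mathbb P\big(\|\xi-\zeta\|>2\sqrt{km}\,n^{-1/4}\big)\le\kappa kn^{-1/4}.
$$

The smallest singular value of a standard Gaussian $m\times m$ matrix is below $x$ with probability at most $\kappa x$. Indeed, on that event some column lies within $\sqrt m\,x$ of the span of the others. Applying this to the first $m$ rows shows that the smallest singular value of $\zeta$ is at least $n^{-1/8}$, except with probability $\kappa n^{-1/8}$.

Since $k\log k=o(\log n)$, the two exceptional events have total probability at most $k^{-k}$. Outside them, $\|\xi x\|/\|\zeta x\|$ lies within $\kappa\sqrt k\,n^{-1/8}$ of one for every $x\ne0$. Comparing the principal minors of the two Gram matrices gives

$$
\mathbb P\big(|\iota(\xi^\top\xi)-\iota(\zeta^\top\zeta)|\le1/k\big)\ge1-k^{-k}. \tag{A.1}
$$

(i) For $B'\subseteq B$, Bartlett's decomposition expresses $\det(\zeta^\top\zeta/k)_{B'}/\det\bar\Sigma_{B'}$ as a product of variables $\chi^2_{k-i}/k$, $0\le i<|B'|$. The logarithm of each has $L^1$-norm at most $\kappa k^{-1/2}$. Thus $\mathbb E|\iota(\zeta^\top\zeta)-\iota(\bar\Sigma)|\le\kappa k^{-1/2}$. Capping cannot increase the error, because $0\le\iota(\bar\Sigma)\le m\log\Gamma\le\log k$. The claim now follows from (A.1).

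(ii) The statistic $\iota(\zeta^\top\zeta)$ is invariant under invertible linear maps within each block, so in computing its law we may take $\bar\Sigma$ to be the identity. Let $\zeta_j$ be the columns of $\zeta$. Hadamard's inequality and Gram–Schmidt orthogonalization give

$$
\exp\{-2\iota(\zeta^\top\zeta)\}\ge\frac{\det\zeta^\top\zeta}{\prod_j\|\zeta_j\|^2}=\prod_{j=2}^m\eta_j ,
$$

where the $\eta_j$ are independent $\mathrm{Beta}(\frac{k-j+1}2,\frac{j-1}2)$ variables. With $\mathrm B$ the beta function,

$$
\mathbb E\,\eta_j^{-(k-m)/2}=\frac{\mathrm B(\frac{m-j+1}2,\frac{j-1}2)}{\mathrm B(\frac{k-j+1}2,\frac{j-1}2)}\le\kappa k^{m/2}.
$$

Therefore $\mathbb E\exp\{(k-m)\iota(\zeta^\top\zeta)\}\le k^\kappa$. On the event in (A.1), the cap gives

$$
\exp(k\widehat\iota_b)\le k^m\exp\{1+(k-m)\iota(\zeta^\top\zeta)\}.
$$

Off that event, $\exp(k\widehat\iota_b)\le k^k$, which contributes at most one to the expectation. ∎

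### A.2 Proof of Theorem 1

Define a graph $\mathcal G_b$ on $\{0,\dots,p\}$ by joining $j\ne l$ when $|\Sigma_{jl,s_a}|>1/n$ for some $0\le a<b$. These graphs increase with $b$, and $\mathcal G_b$ is $\mathcal F_{s_{b-1}}$-measurable. Since $\sum_l\Sigma_{jl,s}^2\le\Gamma^2$, every degree is at most $\Gamma^2n^2\nu\le n^3$.

**Lemma A.2.** With high probability, for every $U\subsetneq S$ and every $A\in\mathcal A_q$ containing $U$, the graph $\mathcal G_{\nu'}$ has an edge between $A\setminus U$ and $\{0\}\cup U$.

*Proof.* There are fewer than $2^q$ sets $U$, so fix one and write $O=\{0\}\cup U$. For disjoint sets $\mathbf B=(B_0;\dots;B_r)$, let

$$
E_b(\mathbf B)=\exp\{k\widehat\iota_b(\mathbf B)\}\,\mathbf 1\{\mathcal G_b\text{ has no edge between different }B_i\}.
$$

Lemma A.1(ii) gives $\mathbb E[E_b(\mathbf B)\mid\mathcal F_{s_{b-1}}]\le k^\kappa$.

For nonempty $W$ and $0\le h<\nu'$, let $\mathcal T_h(W)$ consist of the sets $T\supseteq W$ of size $q-|U|$ that avoid $O$ and induce a connected subgraph of $\mathcal G_{h+1}$. This family is $\mathcal F_{s_h}$-measurable. By the degree bound, it has at most $(qn^3)^q$ members. Define

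$$
\Psi_h(W)=\sum_{T\in\mathcal T_h(W)}\ \prod_{h<b\le\nu'}E_b(O;T)\quad(h<\nu'),\qquad \Psi_{\nu'}(W)=1,
$$

and

$$
\Psi=\sum_{h=0}^{\nu'}\ \sum_{W_1,W_2}p^{-|W|}\,\Psi_h(W)\prod_{b\le h}E_b(O;W_1;W_2).
$$

The inner sum runs over disjoint $W_1,W_2\subseteq\{1,\dots,p\}\setminus U$ whose union $W$ has between $1$ and $q-|U|$ elements. Its weights $p^{-|W|}$ add up to at most $\sum_w2^w/w!\le e^2$. Conditioning backwards, window by window, yields

$$
\mathbb E\Psi\le e^2(\nu'+1)(qn^3)^qk^{\kappa\nu'}=\exp\{O(n\log k/k)\}. \tag{A.2}
$$

Now suppose that $A\in\mathcal A_q$ contains $U$, and that $\mathcal G_{\nu'}$ has no edge between $T=A\setminus U$ and $O$. Let $h$ be the number of $b\le\nu'$ for which $T$ is disconnected in $\mathcal G_b$. If $h\ge1$, split $T$ into two nonempty parts $T_1,T_2$ with no edge of $\mathcal G_h$ between them. If $h=0$, take any split into two nonempty parts, or $T_1=T$ and $T_2=\emptyset$ when $|T|=1$.

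Apply the screening inequality to this set $T$, this partition and $t=s_h$. It provides a nonempty $W\subseteq T$ such that, with $W_i=W\cap T_i$,

$$
k\sum_{b\le h}\widehat\iota_b(O;W_1;W_2)+k\sum_{h<b\le\nu'}\widehat\iota_b(O;T)\ge|W|\log p+nk^{-1/2}.
$$

All the corresponding indicators equal one, and $T\in\mathcal T_h(W)$ if $h<\nu'$. Hence $\Psi\ge\exp(nk^{-1/2})$. By (A.2) and Markov's inequality, this event has vanishing probability. ∎

**Screening.** The function $\iota$ is Lipschitz on matrices with eigenvalues in $[1/\Gamma,\Gamma]$. Lemma A.1(i), Assumption 1(ii) and $s_{\nu'}\to1$ therefore give $\mathbb E\sup_{s\le t}|\widehat I_{s,t}-I_{s,t}|\to0$ for each collection of disjoint subsets of $\{0\}\cup S$. Thus $\widehat V(S)-\underline V\to0$ in probability. The law of $\underline V$ is fixed, so $\mathbb P(S\notin\mathcal A_q,\ \underline V>R)\to0$.

**Pruning.** Suppose that $S\in\mathcal A_q$ and the conclusion of Lemma A.2 holds. Consider the run with $m=q$. If $U\subsetneq S$ is listed, the neighbors of $\{0\}\cup U$ that lie outside this set form an admissible $H$. So $U$ is not deleted. The set $H$ actually chosen must meet $S\setminus U$, because $S\in\mathcal A_q$. By induction, $S\in\mathcal L$.

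**Cleaning.** The list $\mathcal L$ is $\mathcal F_{s_{\nu'}}$-measurable and always has at most $\bar q(\bar qn^3)^{\bar q}$ members. Let $\widehat F(A)$ and $F(A)$ be the averages over $b>\nu'$ of $\widehat\iota_b(0;A)$ and $\iota(\Sigma_{s_{b-1}};0;A)$. Lemma A.1(i) and Azuma's inequality give, for each $A$,

$$
\mathbb P\big(|\widehat F(A)-F(A)|>\kappa k^{-1/2}\mid\mathcal F_{s_{\nu'}}\big)\le2\exp\Big\{-\frac{\nu-\nu'}{2k\log^2k}\Big\}.
$$

Since $\nu-\nu'\sim n/k^2$, a union bound shows that with high probability the error is at most $\kappa k^{-1/2}$ for all $A\in\mathcal L$.

If $A\supsetneq S$, then $F(A)=F(S)$, and the penalty $k^{-1/4}|A|$ makes $S$ preferable. If $A$ omits some $j\in S$, extend $\beta$ by zeros and note that

$$
v_t(A)=\widetilde\sigma_t^2+\min_{\operatorname{supp}x\subseteq A}(\beta_t-x)^\top c_t(\beta_t-x)\ge\widetilde\sigma_t^2+\beta_{j,t}^2/\Gamma .
$$

As $\widetilde\sigma^2\le\Gamma$, it follows that

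$$
F(S)-F(A)\ge\frac12\log\Big(1+\Gamma^{-2}\min_{j\in S}\inf_{s_{\nu'}\le t<1}\beta_{j,t}^2\Big).
$$

The right side depends only on the core and has an almost surely positive limit, by Assumption 2. Hence $\mathbb P(S\in\mathcal L,\ \widehat S\ne S)\to0$. ∎

### A.3 Proof of Theorem 2

For given $T$ and $t$, write $O=O_T$. For $W=\{j_1,\dots,j_w\}\subseteq T$, put $I_W=I_{0,t}(O;j_1;\dots;j_w)$. By (2) and continuity in $t$, the event $\{\overline V<R\}$ is a countable union of events

$$
\mathcal E=\Big\{I_{t,1}(O;T)+3\epsilon<\ell<\min_{\emptyset\ne W\subseteq T}(|W|R-I_W)-4\epsilon\Big\},
$$

indexed by $T$ and rational $t\in(0,1)$, $\ell>0$, $\epsilon>0$. Fix one with $\mathbb P(\mathcal E)>0$. For a Gaussian core, $\mathbb P(\mathcal E)=1$.

We place the relevant factors at random labels and show that $\mathbb P(\widehat S=S,\ \mathcal E)\to0$. The theorem then follows by choosing, for each $n$, the least favorable labels. Laws and likelihoods below are conditional on the covariance path of the core. Under this conditioning, the increments of the core are independent Gaussian vectors.

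**Step 1: Construction.** Let $N=\lfloor(p-q)/|T|\rfloor$ and $t_n=\lfloor nt\rfloor/n$. For each $j\in T$, form a pool of $N$ covariates, and put $X_j$ at a uniform position $J_j$, independently across pools. The other members of the pool are *decoys*: continuous martingales with spot variance $c_{jj}$, driven up to time $t_n$ by their own independent Brownian motions. The factors in $S\setminus T$ receive fixed labels. Any unused labels carry independent standard Brownian motions.

Let $\mathcal X$ denote all increments up to $t_n$. For $W\subseteq T$, let $L_W$ be the density of the joint law of the increments of $(X_O,X_W)$ up to $t_n$, relative to the product of the laws of $X_O$ and the individual $X_j$, $j\in W$. Write $L_W(\mathbf i)$ for its value at the pool members with positions $\mathbf i=(i_j)_{j\in T}$. The posterior distribution of $\mathbf J=(J_j)_{j\in T}$ given $\mathcal X$ is

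$$
\pi(\mathbf i)=\frac{N^{-|T|}L_T(\mathbf i)}{\bar L},\qquad \bar L=N^{-|T|}\sum_{\mathbf i}L_T(\mathbf i).
$$

It involves the covariance path only up to $t_n$.

Let $N'=\lceil e^{n\ell}\rceil$, and draw $G$ uniformly from $\{1,\dots,N'\}$, independently of everything else. Form a list $\mathbf J^1,\dots,\mathbf J^{N'}$ by setting $\mathbf J^G=\mathbf J$ and drawing the other entries independently from $\pi$. Given $(\mathcal X,G)$, all entries are independent with law $\pi$. Consequently, $G$ is uniform given $\mathcal X$ and the list.

Call an entry *isolated* if it shares no covariate with another entry. An isolated entry other than entry $G$ consists entirely of decoys. After $t_n$, give each such group the spot covariance

$$
c_s^\theta=(1-\theta_s)\operatorname{diag}(c_{T,s})+\theta_sc_{T,s},\qquad \theta_s=\min\{(s-t_n)_+/\delta,\ 1\},
$$

by applying $(c^\theta_s)^{1/2}$ to its own Brownian motions. The constant $\delta>0$ is fixed in Step 3. All other covariates continue as before.

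We include the auxiliary random draws in $\mathcal F_0$, which makes the construction adapted. The covariance of $(Y,X)$ is block diagonal, and each block obeys the eigenvalue bounds of the core. Each new off-diagonal entry has the form $\theta_sc_{jl,s}$ times an $\mathcal F_{t_n}$-measurable indicator. Thus, for every value of $\mathbf J$, Assumptions 1 and 2 hold with a constant depending only on $\delta$ and the core. This form also gives the properties stated after Theorem 2.

For the rest of the proof, fix a covariance path in $\mathcal E$.

**Step 2: The true entry is isolated.** Let $\pi_j$ be the $j$-th marginal of $\pi$. By a union bound,

$$
\mathbb P(\text{entry }G\text{ is not isolated}\mid\mathcal X,\mathbf J)\le N'\sum_{j\in T}\pi_j(J_j). \tag{A.3}
$$

The variable $\bar L$ is the density of the law of $\mathcal X$ relative to the law in which all pool members are decoys. Hence $\mathbb P(\bar L<e^{-n\epsilon})\le e^{-n\epsilon}$.

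Now condition on $\mathbf J$ and the increments of the core. If $\mathbf i$ agrees with $\mathbf J$ exactly on $W$, integrating out the decoys shows that $L_T(\mathbf i)$ has mean $L_W(\mathbf J)$. There are at most $N^{|T|-|W|}$ such $\mathbf i$. The conditional mean of $\bar L\,\pi_j(J_j)$ is therefore at most

$$
\sum_{W:\,j\in W\subseteq T}N^{-|W|}L_W(\mathbf J). \tag{A.4}
$$

The variable $\log L_W(\mathbf J)$ is a sum of independent terms with uniformly bounded variances. The mean of each is $\iota(\cdot\,;O;j_1;\dots;j_w)$, evaluated at the average covariance over one sampling interval. The covariance path is càdlàg, so $n^{-1}\log L_W(\mathbf J)\to I_W$ in probability.

By the definition of $\mathcal E$, (A.4) is at most $e^{-n(\ell+4\epsilon)}$ with high probability. Markov's inequality and the bound on $\bar L$ then give $\pi_j(J_j)\le e^{-n(\ell+2\epsilon)}$ with high probability. By (A.3), entry $G$ is isolated with high probability.

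**Step 3: The true entry cannot be found.** We use the change-of-measure argument of Verdú and Han (1994). Condition on $\mathcal X$ and the list. Let $\mathbb Q$ be the law of the increments after $t_n$ under which:

- every isolated entry is an independent group with covariance $c^\theta$;
- all other pool members are independent decoys;
- $X_O$ and the unused labels keep their laws and are independent of the pools.

This law does not involve $G$. If entry $a$ is isolated, the actual law given $G=a$ has a density $\Lambda(a)$ relative to $\mathbb Q$. It is the ratio of the joint density of $(X_O,X_T)$ to the product of the densities of $X_O$ and of a group with covariance $c^\theta$, evaluated at entry $a$.

The variable $\Lambda(G)$ depends only on the increments of the core after $t_n$. Its logarithm is again a sum of independent terms with bounded variances. On sampling intervals where $\theta=1$, each mean is $\iota(\cdot\,;O;T)$ at the average covariance. On the other intervals, of which there are at most $n\delta+1$, each mean is at most a constant $\kappa_0$ depending only on $q$ and the eigenvalue bounds. Choose $\delta=\epsilon/\kappa_0$. The definition of $\mathcal E$ then gives $\Lambda(G)\le e^{n(\ell-\epsilon)}$ with high probability.

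Let $S^a$ consist of the labels of $S\setminus T$ and those of entry $a$. These sets are distinct for distinct isolated entries. Since $G$ is uniform,

$$
\mathbb P\big(\widehat S=S,\ G\text{ isolated},\ \Lambda(G)\le e^{n(\ell-\epsilon)}\mid\mathcal X,\text{list}\big)
\le\frac{e^{n(\ell-\epsilon)}}{N'}\sum_{a\text{ isolated}}\mathbb Q(\widehat S=S^a)\le e^{-n\epsilon}.
$$

Together with Step 2, this shows that the conditional success probability vanishes for each covariance path in $\mathcal E$. Dominated convergence gives $\mathbb P(\widehat S=S,\ \mathcal E)\to0$. ∎

### A.4 Proof of Theorem 3

The first inequality in (3) follows by taking $W=T$ in (2). The second holds because splitting a set does not decrease $\iota$. The third follows by taking $t=0$. Theorems 1 and 2 give the bounds on $\mathcal C$.

(i) Let $\mu$ be the left side of (3). By orthogonality,

$$
I_{0,1}(O_T;T)=\frac12\int_0^1\log\frac{v_t(S\setminus T)}{\widetilde\sigma_t^2}\,dt,\qquad v_t(S\setminus T)=\widetilde\sigma_t^2+\sum_{j\in T}\beta_{j,t}^2c_{jj,t},
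$$

so $\mu$ is the stated expression. Let $T$ attain this minimum, and take $t=1$ in (2). By orthogonality and (1), the numerator for $W$ equals

$$
I_{0,1}(O_T;W)=I_{0,1}(O_T;T)-I_{0,1}(O_{T\setminus W};T\setminus W)\le|T|\mu-|T\setminus W|\mu=|W|\mu .
$$

Hence $\overline V\le\mu\le\underline V$.

(ii) For $q=2$ the two classes of partitions are the same, so $\underline V=\overline V$. Singletons $T$ contribute $\psi(1)$ to the minimum. For $T=S$, equation (1) gives

$$
I_{0,t}(0;1;2)=I_{0,t}(0;j)+I_{0,t}(\{0,j\};3-j),\qquad j=1,2.
$$

The index that maximizes the first term therefore minimizes the second, and

$$
\psi(t)+\varphi(t)=I_{0,t}(0;1;2)+I_{t,1}(0;S)=I_{0,1}(0;S)+I_{0,t}(1;2).
$$

It follows that

$$
\overline V=\min\Big\{\psi(1),\ \min_t\max\Big(\varphi(t),\frac{\psi(t)+\varphi(t)}2\Big)\Big\}. \tag{A.5}
$$

The functions $\psi$ and $\psi+\varphi$ are continuous and nondecreasing, with $\psi(0)=0$. The function $\varphi$ is nonincreasing, because $\iota(\Sigma;0;j)\le\iota(\Sigma;0;S)$.

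Suppose $\psi(t^*)=\varphi(t^*)$ for some $t^*$. Then $\varphi\ge\varphi(t^*)$ before $t^*$, and $(\psi+\varphi)/2\ge\varphi(t^*)$ after it. So (A.5) equals $\psi(t^*)$, which is also $\max_t\min(\psi,\varphi)$. If there is no such $t^*$, then $\psi<\varphi$ throughout, and both expressions equal $\psi(1)$. ∎

### A.5 Proof of Theorem 4

(i) The right side of (3) is unchanged by reversal. Both capacities lie between this number and $1/q$ times it.

(ii) Give the relevant factors a common pairwise correlation $\rho_t\in[0,1)$. Choose $\rho$ to be Lipschitz, to vanish on $[\delta,1]$, and to satisfy

$$
-\frac12\int_0^\delta\log(1-\rho_t^2)\,dt\ge qg .
$$

Since $\max_t\rho_t<1$, the core and its reversal satisfy Assumptions 1 and 2. By monotonicity, $I_{0,\delta}(B;B')\ge qg$ for all disjoint nonempty $B,B'\subseteq S$.

If $T\ne S$, taking $W=T$ in (2) gives $V\ge g$. If $T=S$ and $t\ge\delta$, taking $W=S$ gives $V\ge g$ for every partition into two parts. If $T=S$ and $t<\delta$, a singleton $W$ gives $V\ge I_{\delta,1}(0;S)=(1-\delta)g$. Thus $\underline V\ge(1-\delta)g$.

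For the reversal, take $T=S$ and $t=1-\delta$. The factors are orthogonal before $t$, so the first term in the numerator of (2) is $(1-\delta)f(|W|)$, where

$$
f(x)=-\frac12\log\Big(1-\frac x{1+q}\Big).
$$

This function is convex, with $f(0)=0$ and $f(q)=g$, so $f(|W|)\le|W|g/q$. The second term is at most $\frac\delta2\log(1+q^2)\le2\delta g$. Hence $\overline V\le(1/q+2\delta)g$. ∎

### A.6 Proof of Theorem 5

With high probability, no increment of the core is truncated. For $A\subseteq S$, the increment vector of $Y$ is a constant-coefficient combination of those of $X_A$, plus a residual $\mathbf r_A$. This residual is independent of $X_A$ and has independent $N(0,v(A)/n)$ entries. The spline space contains the constants, and the design has rank $o(n)$. So the residual sum of squares of the spline fit on $A$ converges in probability to $v(A)$.

In particular, the oracle residual sum of squares tends to $\widetilde\sigma^2$. With high probability no oracle block $\mathbf R_j\gamma_j$, $j\in S$, is zero, because $v(S\setminus\{j\})>\widetilde\sigma^2$.

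If the oracle estimator minimizes (5), none of its blocks has norm in $(0,\tau_n)$. Shrinking such a block would lower the penalty at first order and raise the loss only at second order. Its penalty is therefore $q\lambda_n$, the largest possible with $q$ blocks. It remains to find another fit with at most $q$ blocks and a smaller loss.

Let $j$ attain the minimum in (6), and write $v=v(S\setminus\{j\})$ and $\mathbf r=\mathbf r_{S\setminus\{j\}}$. Choose $\rho\in(0,1)$ and $\epsilon>0$ such that

$$
v(1-\rho^2)<\widetilde\sigma^2-\epsilon,\qquad -\tfrac12\log(1-\rho^2)<R-\epsilon .
$$

Let $\mathbf z\sim N(0,\mathbf I_n/n)$ be independent of the core, and put $\mathbf x=\rho\,\mathbf r/\sqrt v+\sqrt{1-\rho^2}\,\mathbf z$. With high probability, the following all hold:

- no entry of $\mathbf x$ exceeds $u_n$ in absolute value;
- $\|\mathbf r-\rho\sqrt v\,\mathbf x\|^2<\widetilde\sigma^2-\epsilon$;
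- the conditional density of $\mathbf x$ given $\mathbf r$, relative to $N(0,\mathbf I_n/n)$ and evaluated at $\mathbf x$, is at most $e^{n(R-\epsilon)}$.

The first is a Gaussian tail bound, and the other two follow from the law of large numbers. By a change of measure, for $\mathbf r$ outside an event of vanishing probability, each redundant factor has the first two properties with conditional probability at least $\frac12e^{-n(R-\epsilon)}$.

There are $p-q$ independent redundant factors, so with high probability one of them has both properties. Using it in place of $X_j$, with constant coefficients, gives a residual sum of squares below $\widetilde\sigma^2-\epsilon$. ∎

**Remark A.1.** We do not use Theorems 4 and 5 of Kolokolov and Yu (2026), and their tuning condition needs strengthening even for small $p$. Take $q=1$ and $\beta\equiv1$, and let $Z$ and $p=n$ covariates be independent standard Brownian motions. The choices $K_n\asymp n^{0.6}$, $\varpi=0.4$, $\lambda_n=n^{-0.35}$ and $\tau_n=n^{-0.05}$ satisfy their hypotheses with jump index zero.

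Let $\widehat{\boldsymbol\varepsilon}$ be the oracle residual, whose norm tends to one, and fix a redundant $l$. Moving $\gamma_l$ in the direction $\mathbf R_l^\top\widehat{\boldsymbol\varepsilon}$ shows that local minimality requires

$$
\|\mathbf R_l^\top\widehat{\boldsymbol\varepsilon}\|/\|\mathbf R_l\|\le\lambda_n/\tau_n=n^{-0.3}.
$$

With high probability nothing is truncated. Without truncation, $\mathbf R_l^\top\widehat{\boldsymbol\varepsilon}$ is centered Gaussian given $\widehat{\boldsymbol\varepsilon}$, with mean squared norm of order $1/n$. The local support of B-splines gives $\|\mathbf R_l\|^2=O_p(\log n/K_n)$. The left side is thus at least of order $n^{-0.2}/\sqrt{\log n}$ in probability, so with high probability the oracle estimator is not a local minimizer. The discrepancy arises because their optimality condition uses the block Gram matrix where the dual norm requires its inverse.
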